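# Learning Pomset Recognizers with Short Queries and Testing Them with Small Suites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pomset recognizers are finite algebras that accept languages of series-parallel pomsets, and they can be inferred from membership and equivalence queries. Consider a target with $n$ states over $\sigma$ letters, and counterexamples of size at most $m$ and depth at most $d$. The best known bounds, due to Pommellet et al., are $O(n(n^2+\sigma)+nd)$ membership queries and a total query size exponential in $n$. We improve their results by

1. giving a learner whose total query size is polynomial in $n$, $\sigma$ and $m$, and which submits at most $n$ hypotheses, each a pomset recognizer with at most $n$ states;
2. analysing each counterexample with $O(\log d+\log(n+\sigma))$ queries, which lowers the term $nd$ to $n\log d$; and
3. replacing their doubly exponential test suite for $k$ extra states with one of size $2^{O(k)}n(n+k)^{k+2}$ over a fixed alphabet, which is optimal up to the factor $2^{O(k)}$.

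## 1 Introduction

An execution of a fork-join program orders some of its events and leaves others unrelated. Series-parallel pomsets describe such executions by combining letters in sequence and in parallel. A *pomset recognizer* (PR) evaluates a pomset in a finite algebra with one operation for each kind of composition.

In *active learning* [1], an unknown recognizer is reconstructed with the help of a teacher. A *membership query* (MQ) asks whether a pomset is accepted. An *equivalence query* (EQ) submits a hypothesis, and the teacher either confirms it or returns a counterexample. Long executions are costly to run, so one also measures the *symbol complexity*, the total size of all MQs.

Van Heerdt et al. [8] gave the first learner for PRs, known as $PL^*$. Pommellet et al. [18] introduced the learner $PL^\lambda$, the counterexample analysis `FindEBP`, and a test suite that can stand in for EQs. Three costs remain in their work:

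- The symbol bounds contain a factor $2^n$, even if all counterexamples are small.
- `FindEBP` is linear in the depth of the counterexample. Finding a logarithmic procedure is left as future work in [18].
- The test suite is doubly exponential in the number $k$ of extra states.

We reduce each of these costs exponentially.

**A learner with polynomial symbol complexity.** Earlier learners represent a new state by a product of two known representatives, so sizes may double at each step. Our algorithm $PL^G$ builds the sequential monoid and the parallel monoid separately, from a common set of small generators. They can always be assembled into a PR, because the only axiom linking the two operations is their common unit.

**A counterexample analysis logarithmic in the depth.** We rewrite a whole layer of the counterexample at once, and extract a context with several holes. Repeated holes are essential: if the context must have one hole, $d-1$ queries may be needed. We also give a one-hole version with $O(\log m)$ queries on terms of any shape, which answers the question of [18].

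**A nearly optimal $W$-method.** We determine the worst-case size of a complete test suite up to a factor $2^{O(k)}$, uniformly in $n$, $k$ and $\sigma$.

The table compares the learners, up to constant factors. All of them use $O(n)$ EQs. Note that $\log_2 m\le d\le m$.

| Learner | MQs | Symbols |
|---|---|---|
| $PL^*$ with `FindEBP` [8, 18] | $n(n^2+\sigma)+nd$ | $(m+2^n)n(n^2+\sigma)+dn(m+d2^n)$ |
| $PL^\lambda$ with `FindEBP` [18] | $n(n^2+\sigma)+n^2d$ | $2^nn^2(n^2+\sigma)+dn^2(m+d2^n)$ |
| $PL^G$ | $n(n^2+\sigma)+n\log d$ | $m^2n^2(n^2+\sigma)$ |
| $PL^G$, linear version | $n(n^2+\sigma)+n\log m$ | $mn^2(n^2+\sigma)+nm\log m$ |

We also show that the common term $n(n^2+\sigma)$ is unavoidable with this number of EQs.

### 1.1 Related works

*Learning word automata.* Discrimination trees are due to Kearns and Vazirani [11]. Rivest and Schapire [19] introduced binary search on counterexamples. Isberner and Steffen [9] recast it as the search for two different neighbours in a sequence of bits, a view we adopt. Our query lower bound is an adversary argument of the kind used for words in [2, 15].

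*Learning trees and algebras.* The learners of [8, 18] descend from that of Drewes and Högberg [5]. Kasprzik [10] discusses hidden exponential costs in tree learning. Sharing subterms gives polynomial representations, as in [17], but does not shorten the execution that a query describes. Kopystiański and Otop [14] turn violations of known equations, such as associativity, into counterexamples in order to save EQs.

Our associativity check comes from [8]. The definition of contexts in that paper allows repeated holes, although its algorithm produces only single ones. Enumerating a monoid by multiplying by one generator at a time is classical [6].

*Conformance testing.* The $W$-method is due to Vasilevskii [20], who also proved a lower bound for words, and to Chow [4]. Its extension to PRs [18] and the categorical version of Kocsis et al. [13] extend a state cover by $k+1$ full rounds of transitions. We allow $k+1$ individual operations, whose results may be reused.

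## 2 Preliminary Definitions

### 2.1 Pomsets and their trees

Let $\Sigma$ be an alphabet of $\sigma\ge1$ letters. *Terms* are built from $\varepsilon$ and letters with the binary operators $\cdot$ and $\parallel$. The symbol $\circ$ denotes either operator. The set $\mathrm{SP}$ of *pomsets* consists of terms modulo associativity of both operators, commutativity of $\parallel$, and neutrality of $\varepsilon$ [3]. We write $a^i$ and $a^{\parallel i}$ for sequential and parallel powers.

The *size* $|w|$ is the number of letter occurrences in $w$. Counting nodes instead, as in [18], changes it by a factor of at most two when $w\neq\varepsilon$. The *depth* $\delta(w)$ is the least depth of a term for $w$.

Take a term for $w\ne\varepsilon$, remove its occurrences of $\varepsilon$, and merge adjacent nodes carrying the same operator. The result is the *canonical tree* of $w$. Its inner nodes have at least two children and its operators alternate. It is unique up to reordering the children of $\parallel$-nodes [7]. We call $w$ *parallel* if the root is $\parallel$.

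The canonical tree has height at most $\delta(w)$, and each node has at most $|w|\le2^{\delta(w)}$ children. Replacing each node by a balanced binary tree thus gives, in polynomial time, a term of depth at most $\delta(w)^2$. We call it the *balanced term* of $w$.

### 2.2 Pomset recognizers

A *bimonoid* is a set with two associative operations that share a unit, the second operation being commutative. A PR $\mathcal R$ consists of a finite bimonoid of *states*, a state for each letter, and a set of accepting states. These data define a homomorphism $\mathrm{ev}_{\mathcal R}$ from $\mathrm{SP}$ to the states.

We put $\mathcal R(w)=1$ if $\mathrm{ev}_{\mathcal R}(w)$ is accepting, and $\mathcal R(w)=0$ otherwise. Two PRs are *equivalent* if they accept the same pomsets. An *access pomset* of a state is a pomset that evaluates to it.

### 2.3 Contexts

A *context* is a pomset over $\Sigma\cup\{\square\}$ with at least one occurrence of the *hole* $\square$. It is *linear* if there is exactly one. We write $c[x]$ for the result of substituting $x$ for every hole. A *factor* of $w$ is a pomset $x$ such that $w=c[x]$ for some linear $c$.

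A context $c$ *separates* $x$ and $y$ in $\mathcal R$ if $\mathcal R(c[x])\ne\mathcal R(c[y])$. Since evaluation is a homomorphism, this implies $\mathrm{ev}_{\mathcal R}(x)\ne\mathrm{ev}_{\mathcal R}(y)$, whether or not $c$ is linear.

For $L\subseteq\mathrm{SP}$, write $x\sim_Ly$ if $c[x]\in L\iff c[y]\in L$ for every linear $c$. We use the Myhill–Nerode theorem for pomsets [16, 8]: $L$ is accepted by a PR if and only if $\sim_L$ has finitely many classes. These classes then form the unique smallest PR for $L$, called *minimal*.

## 3 An Active Learning Algorithm with Small Generators

Let $\mathcal M$ be the minimal PR of the target language, with $n$ states. We assume $n\ge2$, which excludes only $\emptyset$ and $\mathrm{SP}$. Let $m$ and $d$ be the largest size and depth of a counterexample, each taken to be at least $2$. The learner does not know $n$, $m$ or $d$. In Sections 3–5, separation refers to $\mathcal M$.

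### 3.1 Data structures

*The discrimination tree.* The learner keeps a full binary tree $D$ whose inner nodes are labelled by contexts. Initially its only inner node is the root, labelled $\square$. To *sift* $x$, start at the root and, at a node labelled $c$, follow the branch given by $\mathcal M(c[x])$. Let $D(x)$ be the leaf reached. If $D(x)\ne D(y)$, the label of the lowest common ancestor of these leaves separates $x$ and $y$.

A *split* replaces a leaf by an inner node with two leaves. Its label must separate two pomsets that reached the old leaf. Consequently every leaf is reached by some pomset. As $D(x)$ depends only on $\mathrm{ev}_{\mathcal M}(x)$, there are at most $n$ leaves. A run therefore has fewer than $n$ splits, and a sift costs fewer than $n$ MQs.

*Generators and representatives.* The learner also keeps a set $G$ of *generators* and two sets $S_\cdot$ and $S_\parallel$. All three start as $\{\varepsilon\}$ and only grow. They satisfy the following invariants.

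- **(I1)** Within each of the three sets, distinct elements reach distinct leaves.
- **(I2)** Every generator has size at most $m$.
- **(I3)** Every nonempty element of $S_\circ$ was inserted as $s\circ g$, with $s$ already in $S_\circ$ and $g\in G$.

Splits preserve the invariants. Each set has at most $n$ elements, and each element of $S_\circ$ is stored as a $\circ$-product of fewer than $n$ generators.

*The pool.* The learner keeps track of the leaf of every pomset in
$$U=\Sigma\cup\bigcup_{\circ}\{x\circ y: x,y\in S_\circ\cup G\}.$$
An element is sifted when it enters $U$, and is moved down with one MQ whenever its leaf is split.

### 3.2 Building the hypothesis

**Definition 1 (Conflict).** A *conflict* for $\circ$ is a tuple $(x,x',y,y')$ of $\circ$-products, each of at most $2n$ generators, such that
$$D(x)=D(x'),\qquad D(y)=D(y'),\qquad D(x\circ y)\ne D(x'\circ y').$$

**Lemma 2 (Resolving a conflict).** A conflict yields a split labelled $c[\square\circ g]$ or $c[g\circ\square]$, where $c$ is a label of $D$ and $g\in G$. Finding it takes $O(n)$ sifts of products of at most $4n$ generators.

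*Proof.* The leaf $D(x'\circ y)$ differs from $D(x\circ y)$ or from $D(x'\circ y')$.

In the first case, write $y=g_1\circ\dots\circ g_j$ and $y_i=g_1\circ\dots\circ g_i$. The equality $D(x\circ y_i)=D(x'\circ y_i)$ holds for $i=0$ and fails for $i=j$. Take the first $i$ for which it fails, and a label $c$ separating these two pomsets. Then $c[\square\circ g_i]$ separates $x\circ y_{i-1}$ and $x'\circ y_{i-1}$, which share a leaf.

In the second case, multiply $y$ and $y'$ on the left by the generators of $x'$, starting with the last, and argue symmetrically. ∎

*Saturation.* For a fixed $\circ$, let $\rho(x)$ be the element of $S_\circ$ in the leaf $D(x)$, if there is one. Procedure `Saturate` repeatedly applies the first applicable rule below, until none applies to either operator.

- **(R1)** If $\rho(s\circ g)$ is undefined for some $s\in S_\circ$ and $g\in G$, insert $s\circ g$ into $S_\circ$.
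- **(R2)** If $\rho(s\circ s')$ is undefined for some $s,s'\in S_\circ$, choose such a pair with $s'$ inserted earliest. Then $s'\neq\varepsilon$, so write $s'=s''\circ g$ as in (I3). Resolve $(s\circ s'',\rho(s\circ s''),g,g)$.
- **(R3)** If $D(g\circ g')\ne D(\rho(g)\circ\rho(g'))$ for some $g,g'\in G$, resolve $(g,\rho(g),g',\rho(g'))$.
- **(R4)** If $D(\rho(s_1\circ s_2)\circ s_3)\ne D(s_1\circ\rho(s_2\circ s_3))$ for some $s_1,s_2,s_3\in S_\circ$, sift $s_1\circ s_2\circ s_3$. Resolve one of the following tuples that is a conflict:
$$(s_1\circ s_2,\ \rho(s_1\circ s_2),\ s_3,\ s_3),\qquad(s_1,\ s_1,\ s_2\circ s_3,\ \rho(s_2\circ s_3)).$$

These rules are well defined. In (R2), $\rho(s\circ s'')$ exists by the choice of $s'$. The leaf of $\rho(s\circ s'')\circ g$ contains an element of $S_\circ$ because (R1) does not apply. The leaf of $s\circ s'$ contains none, so the tuple is a conflict. The values of $\rho$ in (R3) and (R4) exist because (R1) and (R2) do not apply. In (R4), the leaf of $s_1\circ s_2\circ s_3$ differs from at least one of the two leaves compared, which gives a conflict.

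Checking whether a rule applies involves only the leaves of elements of $U$. Each application enlarges some $S_\circ$ or splits a leaf. There are thus fewer than $3n$ applications in an entire run.

*Assembling the two monoids.* After saturation, we define a hypothesis $\mathcal H$ whose states are the leaves of $D$. Its unit is $D(\varepsilon)$, and a letter $a$ is sent to $D(a)$. The accepting states are the leaves on the accepting side of the root.

On the subset $Q_\circ=D(S_\circ)$, put
$$D(s)\circ_{\mathcal H}D(s')=D(s\circ s')\qquad(s,s'\in S_\circ).$$
To extend this operation, list the leaves outside $Q_\circ$ in any order. Adjoin them one at a time, each as an absorbing element for the structure built so far.

**Lemma 3.** $\mathcal H$ is a PR with at most $n$ states, and:

1. $\mathrm{ev}_{\mathcal H}(x)=D(x)$ for $x\in\Sigma\cup\{\varepsilon\}$;
2. $D(g)\circ_{\mathcal H}D(g')=D(g\circ g')$ for all $g,g'\in G$ and both operators;
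3. if $\mathrm{ev}_{\mathcal H}(x)=D(x)$, then $\mathcal H(x)=\mathcal M(x)$.

*Proof.* The operation on $Q_\circ$ is well defined by (I1). It is internal and associative because (R2) and (R4) do not apply. It has unit $D(\varepsilon)$, and is commutative when $\circ$ is $\parallel$. Adjoining a new absorbing element preserves associativity, commutativity and the unit. Hence $\mathcal H$ is a PR.

Item 1 holds by definition. Since (R3) does not apply,
$$D(g)\circ_{\mathcal H}D(g')=D(\rho(g)\circ\rho(g'))=D(g\circ g'),$$
which is item 2. Item 3 holds because the root is labelled $\square$. ∎

Products involving a leaf outside $Q_\circ$ are thus guessed without any query. The three properties of Lemma 3 will be enough to make progress.

### 3.3 Finding a new generator

**Definition 4 (Faithful pomset).** A pomset $x$ is *faithful* if $\mathrm{ev}_{\mathcal H}(x)=D(x)$ and this leaf contains a generator.

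The pomset $\varepsilon$ is faithful. By Lemma 3, no counterexample is faithful.

**Lemma 5 (Promotion).** Let $x$ be an unfaithful pomset of size at most $m$. Suppose that $x$ is a letter or a product $x_1\circ x_2$ of faithful pomsets. Then a generator can be added with $O(n)$ MQs and at most one split, preserving the invariants. The label of the split is $c[\square\circ y]$ or $c[y\circ\square]$, with $c$ a label of $D$ and $|y|\le m$.

*Proof.* If $\mathrm{ev}_{\mathcal H}(x)=D(x)$, this leaf has no generator, and we add $x$ to $G$.

Otherwise $x=x_1\circ x_2$ by Lemma 3(1). Let $g_i$ be the generator in $D(x_i)$. Lemma 3(2) gives
$$D(g_1\circ g_2)=\mathrm{ev}_{\mathcal H}(x)\ne D(x_1\circ x_2).$$
Take a label $c$ separating these two products, and query $c[g_1\circ x_2]$. Either $c[\square\circ x_2]$ separates $x_1$ from $g_1$, or $c[g_1\circ\square]$ separates $x_2$ from $g_2$. Split the corresponding leaf. That $x_i$ now lies in a leaf without a generator, and we add it to $G$. ∎

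*Smallest access pomsets.* For each reachable state $q$ of $\mathcal H$, choose an access pomset $u_q$ of least size. If a smallest access pomset is a product of two nonempty pomsets, both are smallest for their own states. By induction on size, we may therefore take each $u_q$ to be $\varepsilon$, a letter, or a product of two smaller chosen pomsets. Knuth's extension of Dijkstra's algorithm [12] computes the sizes and decompositions in polynomial time, without queries.

*Processing a counterexample.* Section 4 provides a procedure `FindLayer`. It returns a pomset $p$ and a context $c$ separating $p$ from $u_q$, where $q=\mathrm{ev}_{\mathcal H}(p)$. The pomset $p$ is a letter or a product of two chosen access pomsets.

**Algorithm 1:** `AddGenerator`$(w)$, for a counterexample $w$.

1. Sift the $u_q$ of size at most $|w|$, in order of increasing size. If one is unfaithful, apply Lemma 5 to the first such pomset and return.
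2. Run `FindLayer` on the balanced term of $w$, obtaining $(c,p)$. Let $q=\mathrm{ev}_{\mathcal H}(p)$.
3. Sift $p$. If it is unfaithful, apply Lemma 5 to it and return.
4. Now $p$, $u_q$ and a generator $g$ all reach the leaf $q$. Split it with $c$. Add to $G$ whichever of $p$ and $u_q$ is separated from $g$.

*The main loop.* Algorithm $PL^G$ saturates, builds $\mathcal H$, and submits it to the teacher. If it receives a counterexample, it calls `AddGenerator` and repeats.

## 4 A Layered Counterexample Analysis Algorithm

### 4.1 Layers

Suppose that $x_0,\dots,x_j$ are pomsets, and that $\mathcal M(x_0)$ and $\mathcal M(x_j)$ are known and different. Binary search finds two consecutive pomsets with different answers in $\lceil\log_2j\rceil$ MQs. We call this *bisecting* the sequence.

In this section $\mathcal H$ is any PR, and $(u_q)$ is any choice of access pomsets for its reachable states. Let $t$ be an $\varepsilon$-free term of depth $e$ for a pomset $w$. For a node $v$, let $q(v)$ be the value in $\mathcal H$ of the subterm at $v$. The *height* of $v$ is the depth of that subterm. Put
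$$p(v)=\begin{cases}a&\text{if $v$ is a leaf labelled $a$,}\\ u_{q(v_1)}\circ u_{q(v_2)}&\text{if $v$ has label $\circ$ and children $v_1,v_2$.}\end{cases}$$
Then $\mathrm{ev}_{\mathcal H}(p(v))=q(v)$. In particular, $p(v)$ determines $q(v)$.

For $0\le i\le e+1$, obtain $t_i$ from $t$ by replacing each maximal subterm of depth less than $i$ with the chosen access pomset of its state. Thus $t_0=w$ and $t_{e+1}=u_{\mathrm{ev}_{\mathcal H}(w)}$.

**Lemma 6.** Let $0\le i\le e$, and let $v_1,\dots,v_l$ be the nodes of height $i$. There is a term $E$ with one variable for each $v_j$ such that
$$t_i=E(p(v_1),\dots,p(v_l)),\qquad t_{i+1}=E(u_{q(v_1)},\dots,u_{q(v_l)}).$$

*Proof.* None of the $v_j$ is an ancestor of another. Put a variable at each of them. Every remaining maximal subterm of depth less than $i$ has a parent of height greater than $i$. It is therefore replaced in the same way in $t_i$ and $t_{i+1}$, and we make that replacement in $E$.

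In $t_i$, the children of $v_j$, if any, are replaced, which leaves $p(v_j)$. In $t_{i+1}$, the subterm at $v_j$ itself is replaced. ∎

### 4.2 The algorithm `FindLayer`

**Algorithm 2:** `FindLayer`$(t)$, where $\mathcal M(t_0)$ and $\mathcal M(t_{e+1})$ are known and different.

1. Bisect $t_0,\dots,t_{e+1}$ to find $i$ with $\mathcal M(t_i)\ne\mathcal M(t_{i+1})$. Take $E$ from Lemma 6.
2. List the distinct values $p_1,\dots,p_f$ of $p(v)$ at height $i$. For $0\le j\le f$, form $E_j$ by filling the variable of $v$ with $u_{q(v)}$ if $p(v)\in\{p_1,\dots,p_j\}$, and with $p(v)$ otherwise.
3. Bisect $E_0,\dots,E_f$ to find $j$ with $\mathcal M(E_{j-1})\ne\mathcal M(E_j)$.
4. Form $c$ like $E_j$, but with $\square$ in the variables for which $p(v)=p_j$. Return $(c,p_j)$.

The *linear version* adds one step. It passes from $E_{j-1}$ to $E_j$ by changing one variable at a time, and bisects this sequence. It returns $p_j$ and the linear context around the variable found.

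**Theorem 7.** Suppose that $\mathcal H$ has $h$ states. `FindLayer` uses at most
$$\lceil\log_2(e+1)\rceil+\lceil\log_2\min(|w|,\,2h^2+\sigma)\rceil$$
MQs. It returns $(c,p(v))$ for some node $v$, with $c$ separating $p(v)$ from $u_{q(v)}$. The linear version does the same with a linear $c$, using at most $\lceil\log_2|w|\rceil$ further MQs.

If the $u_q$ have least size, then $c$, $p(v)$ and all queries have size at most $|w|$.

*Proof.* Lemma 6 gives $E_0=t_i$ and $E_f=t_{i+1}$, so the second bisection is possible. There are at most $|w|$ nodes of height $i$, and at most $2h^2+\sigma$ possible values of $p(v)$. This bounds $f$.

All nodes with $p(v)=p_j$ have the same state $q$. Hence $c[p_j]=E_{j-1}$ and $c[u_q]=E_j$. In the linear version at most $|w|$ variables change, each from $p_j$ to $u_q$.

For smallest access pomsets, none of $u_{q(v)}$, $p(v)$ and $\square$ is larger than the subterm at $v$. Every query, and the context $c$, arises from $t$ by such replacements at disjoint subterms. ∎

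*Example 8.* Let the target over $\{a\}$ accept $\varepsilon$ and all pomsets of size at least $1000$. Let $\mathcal H$ accept only $\varepsilon$, with access pomsets $\varepsilon$ and $a$. On the balanced term of $a^{2^{20}}$, five MQs suffice to find the consecutive layers $a^{1024}$ and $a^{512}$. The output is $(\square^{512},aa)$. A linear context separating $aa$ from $a$ would have to reveal the exact threshold.

Appendix A turns this observation into lower bounds for a single analysis.

**Proposition 9.** Let $d\ge2$, and let $\mathcal H$ be as in Example 8. Consider a deterministic procedure that receives a counterexample of depth $d$ to $\mathcal H$. For every target that agrees with $\mathcal H$ on pomsets of size at most two, it must return a context separating $a$ from $aa$ or from $a\parallel a$. It needs at least $\log_2(d-1)$ MQs in the worst case, and at least $d-1$ if the context must be linear.

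## 5 Termination, Correctness and Complexity

### 5.1 The full algorithm

**Theorem 10 (Main theorem).** $PL^G$ returns the minimal PR of the target in time polynomial in $n$, $\sigma$ and $m$, with all queries written out in full. It asks at most $n$ EQs, each on a PR with at most $n$ states. It asks
$$O\big(n(n^2+\sigma)+n\log d\big)$$
MQs, each of size at most $6nm^2$. Its symbol complexity is $O(m^2n^2(n^2+\sigma))$.

With the linear version of `FindLayer`, it asks $O(n(n^2+\sigma)+n\log m)$ MQs, each of size at most $6nm$. Its symbol complexity is then $O(mn^2(n^2+\sigma)+nm\log m)$.

*Proof.* **Progress.** We check that `AddGenerator` adds a generator and preserves the invariants. In step 1, the first unfaithful $u_q$ is a letter or a product of smaller, hence faithful, access pomsets. So Lemma 5 applies.

Suppose step 1 does not return. The access pomset $u$ chosen for $\mathrm{ev}_{\mathcal H}(w)$ has size at most $|w|$, so it is faithful. Thus
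$$\mathcal M(u)=\mathcal H(u)=\mathcal H(w)\ne\mathcal M(w),$$
which is the precondition of `FindLayer`.

By Theorem 7, $|u_q|\le|p|\le|w|$. Hence $u_q$ is faithful, and $p$ is a letter or a product of two faithful pomsets. This justifies step 3. In step 4, both $p$ and $u_q$ are faithful and evaluate to $q$, so they reach the leaf $q$ together with its unique generator $g$. As $c$ separates them, one ends in a leaf without a generator.

**Termination and correctness.** Every counterexample enlarges $G$, which starts with one element and never exceeds $n$. So there are at most $n-1$ counterexamples. The final hypothesis is equivalent to $\mathcal M$ and has at most $n$ states, so it is minimal.

**Query complexity.** The pool only grows and has at most $8n^2+\sigma$ elements. Each costs fewer than $n$ MQs over the run. There are fewer than $n$ conflicts and fewer than $n$ calls to `AddGenerator`. Each takes $O(n)$ sifts, for $O(n^3)$ MQs in total.

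Balanced terms have depth at most $d^2$. Each call to `FindLayer` therefore costs $O(\log d+\log(n^2+\sigma))$ MQs, or $O(\log m)$ in the linear version. Adding these costs gives the stated counts.

**Symbol complexity.** Put $b=m$, or $b=1$ in the linear version. The labels of $D$ are of two kinds:

- The root label and the outputs of `FindLayer` have size at most $m$ and at most $b$ holes.
- Every other label is $c[\square\circ y]$ or $c[y\circ\square]$, with $c$ an earlier label and $|y|\le m$, by Lemmas 2 and 5.

The second construction preserves the number of holes and adds at most $bm$ letters. It occurs fewer than $n$ times, so every label has size at most $m+nbm$.

Every sifted pomset has size at most $4nm$, by (I2), (I3) and Lemma 2. The same holds for the product $g_1\circ x_2$ in Lemma 5. A query formed from a label thus has size at most $m+nbm+4nbm\le6nbm$. There are $O(n(n^2+\sigma))$ such queries.

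The remaining queries belong to `FindLayer`. There are $O(n\log m)$ of them, each of size at most $m$. This gives the symbol bounds. All other work consists of polynomially many operations on the tables and terms just bounded. ∎

The learner does not obtain these bounds by forcing the teacher to produce large counterexamples. The following corollary, proved in Section 6.1, depends only on the target.

**Corollary 11.** Suppose that every state of $\mathcal M$ has an access pomset of size at most $\ell$. Then every incorrect hypothesis of $PL^G$ has a counterexample of size at most $n\ell$. If the teacher returns smallest counterexamples, the time and symbol complexities are polynomial in $n$, $\sigma$ and $\ell$.

### 5.2 A lower bound

**Proposition 12.** There is a constant $\gamma>0$ with the following property, for all $n\ge7$ and $\sigma\geq1$. A deterministic learner for PRs with at most $n$ states that asks at most $\gamma(n^2+\sigma)$ EQs needs $\Omega(n(n^2+\sigma))$ MQs in the worst case. This holds even if its hypotheses are arbitrary languages.

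The proof is in Appendix B.1. Among deterministic learners with $O(n)$ EQs, the MQ count of Theorem 10 is thus asymptotically optimal whenever $d\le2^{O(n^2+\sigma)}$. The best bound of [18] reaches this order only for $d=O(n^2+\sigma)$.

## 6 Generating Nearly Optimal Test Suites

Now let $\mathcal H$ be a minimal PR with $n$ states. A set $Z\subseteq\mathrm{SP}$ is *$k$-complete* for $\mathcal H$ if every PR with at most $n+k$ states that agrees with $\mathcal H$ on $Z$ is equivalent to $\mathcal H$. The size bound stated in [18] is $n(\sigma+n)^{2^{k+1}}$.

### 6.1 Covering states with short programs

Let $P$ contain one access pomset for each state of $\mathcal H$, with $\varepsilon\in P$. Let $W$ be a set of linear contexts that contains $\square$ and separates any two states of $\mathcal H$. We may take $|W|\le n$, by adding a context only when it refines the partition obtained so far.

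**Definition 13 (Program).** A *program* over $P$ is a sequence $x_1,\dots,x_l$ of pomsets, called *lines*. Each $x_i$ is a letter or a product of two elements of $P\cup\{x_1,\dots,x_{i-1}\}$. Let $X_l$ consist of $P$ and all lines of programs of length at most $l$.

**Theorem 14.** The set $Z=\{c[x]:c\in W,\ x\in X_{k+1}\}$ is $k$-complete for $\mathcal H$.

*Proof.* Let $\mathcal R$ have at most $n+k$ states and agree with $\mathcal H$ on $Z$. Since $W$ separates the states of $\mathcal H$, for all $x,y\in X_{k+1}$ we have
$$\mathrm{ev}_{\mathcal R}(x)=\mathrm{ev}_{\mathcal R}(y)\ \Longrightarrow\ \mathrm{ev}_{\mathcal H}(x)=\mathrm{ev}_{\mathcal H}(y).\tag{1}$$
In particular, $P$ reaches $n$ distinct states of $\mathcal R$.

Start with $Y=P$. As long as a letter or a product of two elements of $Y$ reaches a state outside $\mathrm{ev}_{\mathcal R}(Y)$, add it to $Y$. At most $k$ additions occur, and they form a program.

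At the end, let $x$ be a letter or a product of two elements of $Y$. Then $x\in X_{k+1}$, and $x$ has the same value in $\mathcal R$ as some $y\in Y$. By (1), it also has the same value as $y$ in $\mathcal H$.

Induction on terms now gives, for every pomset $w$, some $y\in Y$ with the same value as $w$ in both recognizers. Since $y=\square[y]\in Z$, we get $\mathcal R(w)=\mathcal R(y)=\mathcal H(y)=\mathcal H(w)$. ∎

*Proof of Corollary 11.* Apply Theorem 14 with $k=0$ to the minimal PR $\mathcal M$, choosing the elements of $P$ of size at most $\ell$.

Call two states $i$-equivalent if no composition of at most $i$ contexts of the form $\square\circ p$ or $p\circ\square$, with $p\in P$, separates them. There are two classes for $i=0$. If the partitions for $i$ and $i+1$ coincide, they form a congruence respecting acceptance, which is equality by minimality. So $W$ can be chosen among compositions of at most $n-2$ such contexts.

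Elements of $X_1$ have size at most $2\ell$, so every test has size at most $n\ell$. An incorrect hypothesis has at most $n$ states, and therefore fails one of these tests. ∎

### 6.2 The size of a complete suite

Let $T(n,k,\sigma)$ be the size of a smallest $k$-complete suite, maximized over minimal PRs with $n$ states over $\sigma$ letters. Put
$$N=n+k,\qquad\Phi=\max_{0\le j\le\lfloor k/2\rfloor+1}\sigma^jN^{k+2-2j}.$$
In particular, $\Phi=N^{k+2}$ whenever $\sigma\le N^2$.

**Theorem 15.** The suite of Theorem 14 has at most $16^{k+2}n\Phi$ elements. Conversely, for all $n\ge11$, $\sigma\ge2$ and $k\ge0$,
$$T(n,k,\sigma)\ge140^{-(k+2)}\,n\Phi.$$
In particular, $T(n,k,\sigma)=\Theta(n^{k+3})$ for fixed $k$ and fixed $\sigma\ge2$.

*Proof of the upper bound.* An element of $X_{k+1}\setminus P$ is the last line of a program of length at most $k+1$. Traverse this program depth first from its last line, expanding each line only at its first visit.

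This gives a binary tree with, say, $g$ inner nodes and $g+1$ leaves. Some number $j$ of the leaves are first visits to letter lines. Each other leaf names an element of $P$, or a previously visited line other than the root by its rank in the traversal. It thus has at most $N$ possible labels. The labelled tree determines the pomset. Elements of $P$ correspond to $g=j=0$.

We have $g+j\le k+1$ and $j\le g+1$. Hence $2j\le k+2$ and $g+1-j\le k+2-2j$, so the leaves have at most $\sigma^jN^{g+1-j}\le\Phi$ labellings. There are at most $4^g$ shapes, $2^g$ choices of operators, and $2^{g+1}$ choices for the set of letter leaves. Therefore
$$|X_{k+1}|\le\sum_{g=0}^{k+1}2\cdot16^g\,\Phi\le16^{k+2}\Phi.$$
Multiplying by $|W|\le n$ gives the bound. ∎

The lower bound is proved in Appendix B.2. It uses a finite language to which any one of many pomsets can be added at a cost of at most $k$ states. A complete suite must contain all of them.

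## 7 Conclusion and Further Developments

Pomset recognizers can be learned with queries of polynomial size, using at most $n$ hypotheses of at most $n$ states. The depth of counterexamples need only enter the query count logarithmically, and complete testing is singly exponential. Three points remain open.

**Combining the two versions.** We do not know whether the term $n\log d$ is compatible with a symbol complexity nearly linear in $m$.

**Very large counterexamples.** Unlike $PL^\lambda$, our learner stores contexts taken from counterexamples. When $m$ is much larger than $2^n$, the symbol bound of $PL^\lambda$ can be smaller than ours. Combining its delayed refinement with small generators might give both advantages.

**Experiments.** Our results are worst-case bounds. We have not implemented $PL^G$ or run it on the benchmarks of [18].

## Appendix A. Proof of Proposition 9

For each bound we give a family of targets with a common counterexample, such that no output is correct for two of them. The procedure's binary decision tree then needs one leaf per target.

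*Arbitrary contexts.* Let $\nu(x)$ be the height of the canonical tree of $x\ne\varepsilon$. Put
$$L_j=\{\varepsilon\}\cup\{x\neq\varepsilon:\nu(x)\ge j\}\qquad(2\le j\le d).$$
For nonempty $x$ and $y$, the root label and the value of $\min(\nu,j)$ for $x\circ y$ are determined by the same data for $x$ and $y$. So $L_j$ is recognizable.

Starting from $a$, multiply by $a$ a total of $d$ times with alternating operators. The result has depth and canonical height $d$, and is a counterexample for every $L_j$.

Replacing leaves of a canonical tree by $a\circ a$ lengthens each branch by zero or one. Hence
$$\nu(c[a])\le\nu(c[a\circ a])\le\nu(c[a])+1.$$
A correct context for $L_j$ therefore satisfies $\nu(c[a])=j-1$, and determines $j$. There are $d-1$ targets.

*Linear contexts.* Use the counterexample $a^{2^d}$ and the targets $\{\varepsilon\}\cup\{x:|x|\ge j\}$ for $3\le j\le2^d$. A linear context satisfies $|c[a\circ a]|=|c[a]|+1$, so a correct one has $|c[a]|=j-1$. There are $2^d-2\ge2^{d-1}$ targets. ∎

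## Appendix B. Lower Bounds from Finite Languages

Fix a letter $a$. Both remaining proofs use the following count of states.

**Lemma 16.** Let $r\ge1$. Let $X$ be a finite set of pomsets, each of which is parallel or is a letter other than $a$. Suppose that none is a proper factor of another. Let $K$ consist of $a,a^2,\dots,a^r$ and the nonempty proper factors of members of $X$. For every $f:X\to\{0,\dots,r\}$, the language
$$L_f=\{x\cdot a^{f(x)}:x\in X\}$$
has a PR with at most $|K|+r+3$ states.

*Proof.* Substituting a nonempty pomset into a linear context either attaches its canonical tree at the hole, or merges its root with the hole's parent. So an occurrence of a nonempty factor is a subtree or a group of children of one node. These children are consecutive if the node is sequential.

For $x'\in X$ and $i\ge1$, the canonical tree of $x'a^i$ has a sequential root with children $x',a,\dots,a$. An occurrence of a factor thus lies inside $x'$, is a power of $a$ in the tail, or is a prefix $x'a^{j'}$. Consequently, every factor of a member of $L_f$ is $\varepsilon$, belongs to $K$, or equals $xa^j$ with $x\in X$ and $0\le j\le f(x)$.

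Consider an occurrence of such an $xa^j$ in $x'a^{f(x')}$. It is not a sequential power of $a$. If it lies inside $x'$, then $x$ is a factor of $x'$, so $x=x'$ and $j=0$. Otherwise it is a prefix, and comparing canonical trees again gives $x=x'$. Hence the only linear context taking $xa^j$ into $L_f$ is $\square\cdot a^{f(x)-j}$.

These pomsets therefore fall into at most $r+1$ classes of $\sim_{L_f}$. The set $K\cup\{\varepsilon\}$ contributes at most $|K|+1$ classes, and all non-factors form one more. ∎

### B.1 Proof of Proposition 12

Take $r=\lfloor(n-3)/2\rfloor\geq2$ and
$$X=\{a^i\parallel a^j:1\le i\le j\le r\}\cup(\Sigma\setminus\{a\}).$$
Here $|K|=r$, so every $L_f$ has a PR with at most $2r+3\le n$ states. Moreover $|X|=\Omega(n^2+\sigma)$. Choose $\gamma$ so that $\gamma(n^2+\sigma)\le|X|/2$.

The teacher keeps a set $C_x$ of candidates for each $f(x)$, initially $\{1,\dots,r\}$. It answers as follows.

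- On an MQ for $xa^i$ with $i\in C_x$ and $|C_x|\ge2$, it answers no and removes $i$. Every other MQ has the same answer for all remaining targets.
- On an EQ, it picks $x$ with two candidates $i\ne i'$, if there is one. It sets $C_x=\{i'\}$ if the hypothesis accepts $xa^i$, and $C_x=\{i\}$ otherwise. It returns the counterexample $xa^i$.

Distinct functions $f$ give distinct languages, so the learner cannot finish before every $C_x$ is a singleton. At least $|X|/2$ of these sets are never changed by an EQ, and each of them requires $r-1$ MQs. ∎

### B.2 Proof of the lower bound in Theorem 15

*The specification.* Let $b\ne a$ be a letter. Put $r=\lfloor(n-2)/3\rfloor$ and $s=n-1-2r$. As $n\ge11$, we have
$$s>r\ge3,\qquad r-1\ge n/9,\qquad r+1\ge n/4.$$
Let $\mathcal H$ be the minimal PR of $L=\{ba^r,\ a^{\parallel s}\}$. Apply Lemma 16 with $X=\{b,a^{\parallel s}\}$, so that
$$K=\{a,\dots,a^r\}\cup\{a^{\parallel2},\dots,a^{\parallel(s-1)}\}.$$
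It shows that $\mathcal H$ has at most $2r+s+1=n$ states.

In fact it has exactly $n$. Each pomset below is the only one that the context next to it takes into $L$.

| Pomset | Context | Range |
|---|---|---|
| $a^i$ | $b\cdot\square\cdot a^{r-i}$ | $0\le i\le r$ |
| $ba^i$ | $\square\cdot a^{r-i}$ | $0\le i<r$ |
| $a^{\parallel i}$ | $\square\parallel a^{\parallel(s-i)}$ | $2\le i<s$ |

These give $n-2$ singleton classes. The members of $L$ and the non-factors give two more.

*Forced tests.* Call $z$ *admissible* if it satisfies three conditions:

- it is parallel or a letter, and $z\notin K$;
- neither $b$ nor $a^{\parallel s}$ is a factor of it;
- it has at most $k$ nonempty proper factors outside $K$.

For admissible $z$ and $0\le i\le r$, apply Lemma 16 to $X\cup\{z\}$. It shows that $L\cup\{za^i\}$ has a PR with at most $n+k$ states. This language differs from $L$ only on $za^i$, so every $k$-complete suite contains $za^i$.

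Distinct pairs $(z,i)$ give distinct tests. Since $r+1\ge n/4\geq n/2^{k+2}$, it suffices to find $70^{-(k+2)}\Phi$ admissible pomsets.

*Case 1: $\sigma\le N^2$.* Here $\Phi=N^{k+2}$. Define two sets of operands,
$$I_\parallel=\{a^2,\dots,a^r\},\qquad I_\cdot=\{a^{\parallel2},\dots,a^{\parallel r}\}.$$
Let $\circ_1,\dots,\circ_{k+1}$ alternate, ending with $\parallel$. Choose $z_0\in I_{\circ_1}$ and, for $1\le i\le k+1$, put
$$z_i=z_{i-1}\circ_iy_i,\qquad y_i\in I_{\circ_i}\cup\{z_j:1\le j<i,\ i-j\text{ odd}\}.$$
Neither operand has root $\circ_i$. So the canonical tree of $z_i$ has exactly two children at its root, and has height $i+1$. The nonempty factors of $z_{k+1}$ outside $K$ are exactly $z_1,\dots,z_{k+1}$. None of them is $b$ or $a^{\parallel s}$, so $z_{k+1}$ is admissible.

There are $r-1+\lfloor i/2\rfloor$ choices for $y_i$. For $i\ge2$, either $y_i=z_{i-1}$ or $y_i$ has smaller height, so $z_i$ determines both $z_{i-1}$ and $y_i$. The pomset $z_1$ determines its operands up to order.

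For $0\le i\le k+1$, we have
$$r-1+\lfloor i/2\rfloor\ge\frac{n+i}{18}\ge\frac{N(i+1)}{18(k+2)}.$$
Using $l!\geq(l/\mathrm e)^l$, the number of distinct pomsets $z_{k+1}$ is therefore at least
$$\frac12\prod_{i=0}^{k+1}\big(r-1+\lfloor i/2\rfloor\big)\ge\frac12\Big(\frac N{18\mathrm e}\Big)^{k+2}\ge\Big(\frac N{70}\Big)^{k+2}.$$

*Case 2: $\sigma>N^2$.* Put $J=\lfloor k/2\rfloor+1$ and $\kappa=k\bmod2$. Here $\Phi=\sigma^JN^\kappa$.

Choose a sequence of $J$ letters from $\Sigma\setminus\{a,b\}$, followed by one element of $I_\parallel$ if $\kappa=1$. Multiply them from left to right with alternating operators, the last being $\parallel$. For $k=0$ the result is a single letter.

The nonempty factors of the result outside $K$ are the chosen letters and the $J-1+\kappa$ successive products. There are at most $2J-1+\kappa=k+1$ of them, including the result itself, which is thus admissible. It determines the sequence up to swapping the first two letters.

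Since $\sigma-2\ge\sigma/2$ and $r-1\ge N/(9(k+1))$, the number of admissible pomsets obtained is at least
$$\frac12(\sigma-2)^J(r-1)^\kappa\ge\frac{\Phi}{2^{J+1}\cdot9(k+1)}\ge70^{-(k+2)}\Phi.$$
This completes the proof. ∎
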